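# Pinning control with non-proportional couplings: optimality of simultaneous block-diagonalization for nodes of dimension at least three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pinning control of undirected networks of identical limit-cycle oscillators of dimension $m\ge3$, with a linear node-to-node coupling $G$ and a linear input-to-node coupling $H$. Simultaneous block diagonalization (SBD) of the Laplacian $L$ and the pinning matrix $R$ splits the stability problem, but it may leave large blocks. We prove that these blocks cannot be avoided. Suppose that $G,H$ are linearly independent and that the network is stable for at least one oscillator. Then every finite family of master equations that decides stability for all oscillators contains an equation as large as that of the largest block of the finest complex SBD. Thus a master stability function valid for all networks and oscillators exists exactly when $G$ and $H$ are proportional.

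The underlying result is a universality theorem. If $I,G,H$ are linearly independent, the oscillator can be chosen so that the maximum Lyapunov exponent approximates the top eigenvalue of any symmetric noncommutative polynomial in $L,R$ without constant term. The approximation is uniform over matrices of bounded norm and size, and over all sizes if $G,H$ are also symmetric. For such symmetric couplings, the existence of a stabilizing set of pinned nodes is NP-complete for one fixed oscillator. If the couplings and the gain are moreover rational, no algorithm decides whether a given oscillator can be pinned on some network of maximum degree three.

---

**The master stability function tests a whole network with equations of the size of one node. It is natural to hope for a similar tool when the control inputs act through a different coupling than the network links. We show that, for non-proportional linear couplings and nodes with at least three state variables, no such tool works for all oscillators. A single oscillator can perform matrix computations on the network during each of its cycles, and so it can be sensitive to the largest block that SBD leaves intact.**

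## I. Introduction

Pinning control steers a network to a target trajectory by feeding an error signal to some of its nodes. When the inputs and the links act through the same coupling, the master stability function (MSF) reduces stability to a condition on the eigenvalues of one matrix [1,2]. Panahi, Lodi, Storace and Sorrentino [3] took up the case of two different couplings, in which two noncommuting matrices enter. They split the problem by a finest SBD [4–6] and interpreted its blocks through controllability and equitable partitions. In complex networks they typically found one large block, and concluded that the reduction available there is limited.

A finest SBD is optimal among changes of basis, which does not make it optimal among all methods. With equal couplings, for instance, it may return a single block of size $N$, although the MSF reduces the problem completely. Exact extensions of the MSF are known under conditions on the network matrices, such as commutation or simultaneous triangularization [7,8]. The weak performance of SBD on random networks was reported in [9], and Zhang [10] replied that no present or future technique could do better on those systems. We know of no proof of such a statement for prescribed couplings and node dimension.

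Here we settle this question for linear couplings, nodes of dimension $m\ge3$, and reductions that are valid for all limit-cycle oscillators. If $G,H$ are linearly dependent, an MSF exists. Otherwise, for every network that some oscillator makes stable, the finest complex SBD is optimal among all finite families of master equations, however they are obtained (Theorem 3).

The proof rests on a construction that prescribes the monodromy of all networks of bounded norm at once (Theorem 1). When $I,G,H$ are linearly independent, it lets us approximately prescribe the maximum Lyapunov exponent (MLE) as a function of the network (Theorem 2). For symmetric couplings of this kind, which include both pairs simulated in [3], we derive two further consequences. Pinned node selection, left open in [3], is NP-complete already as a feasibility problem (Corollary 2). For rational couplings and gain, the existence of a stable network of bounded degree is undecidable (Theorem 4).

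Several ideas come from other areas. We use the Lie saturation method of Jurdjevic and Kupka [11]. Lie brackets are used to generate polynomials in a parameter in ensemble control [12], and Ben-Or and Cleve [13] computed noncommutative polynomials with $3\times3$ elementary matrices. Klep and Volčič [14] showed that the singular set of a matrix pencil determines its irreducible blocks, using test matrices of unbounded size. In our problem $m$, $G$ and $H$ are fixed in advance. Theorem 4 relies on the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ [15] by Bowen, Chapman and Vidick [16].

Sections II and III set up the problem. Section IV constructs the oscillators, and Sec. V proves the optimality of SBD. Sections VI and VII treat pinned node selection and network design. Section VIII concludes.

## II. Problem definition: pinning control with two couplings

Throughout, $m\ge3$, the matrices $G,H\in\mathbb R^{m\times m}$ and the gain $\gamma>0$ are fixed. The network equations are

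$$\dot x_i=F(x_i)+\sum_{j=1}^N L_{ij}Gx_j+\gamma r_iH\,(x(t)-x_i),\qquad i=1,\dots,N. \tag{1}$$

**Definition 1. Pinned network.** A pinned network is an undirected, unweighted graph with a nonempty set of pinned nodes. Its Laplacian $L$ is the adjacency matrix minus the degree matrix. We put $R=\mathrm{diag}(r_i)$, where $r_i=1$ on pinned nodes and $r_i=0$ elsewhere.

More generally, a *pair* consists of two complex square matrices of the same size. It is *symmetric* if both are real and symmetric. Weighted links and node-dependent gains give symmetric pairs.

**Definition 2. Oscillator.** An oscillator is a smooth vector field $F$ on $\mathbb R^m$ together with a nonconstant $2\pi$-periodic solution $x(t)$ whose $m-1$ nontrivial Floquet multipliers lie inside the unit circle. This limit cycle is the target in (1). We write $A(t)=DF(x(t))$.

**Definition 3. Finest SBD.** A finest real (complex) SBD of a symmetric pair is an orthogonal (unitary) splitting into blocks that have no nontrivial common invariant real (complex) subspace. Such blocks are called irreducible.

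The blocks are unique up to equivalence. A real irreducible block either stays irreducible over $\mathbb C$ or splits into two halves of equal size.

## III. Stability analysis

Linearizing (1) about the target and ordering the variables by component gives

$$\delta\dot X=\big[A(t)\otimes I+G\otimes L-\gamma H\otimes R\big]\,\delta X. \tag{2}$$

This equation makes sense for every pair. Its MLE $\Lambda_F(L,R)$ is $1/2\pi$ times the logarithm of the spectral radius of its monodromy matrix. We call the pair *stable* if $\Lambda_F(L,R)<0$.

**Definition 4. Reduction.** A reduction of $(L,R)$ is a finite nonempty family $\mathcal F$ of pairs such that, for every oscillator, $(L,R)$ is stable if and only if all members of $\mathcal F$ are stable. Its *order* is the largest size of a member.

The family may depend on $L,R,G,H,\gamma$ in any way, and need not come from a change of coordinates. A reduction of order one is an MSF with two complex parameters. The blocks of any SBD form a reduction.

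To treat all pairs at once, we replace $L,R$ by noncommuting variables $\ell,r$. For $\Delta\ge1$, let $\mathcal B$ be the Banach algebra of series $\sum_w C_w w$, where $w$ runs over words in $\ell,r$ and $C_w\in\mathbb R^{m\times m}$, with norm

$$\Big\|\sum_w C_ww\Big\|_\Delta=\sum_w\|C_w\|\,\Delta^{|w|}.$$

Matrix norms are spectral norms. Evaluation at a pair with $\|L\|,\|R\|\le\Delta$ gives $\sum_w C_w\otimes w(L,R)$, and is a homomorphism that does not increase norms. The involution $*$ transposes each $C_w$ and reverses each word. At symmetric pairs it becomes transposition. A *polynomial* has real scalar coefficients, and it is *symmetric* if $p^*=p$.

Put $\xi=G\ell-\gamma Hr$. Let $\Phi\in\mathcal B$ be the propagator of

$$\dot\Phi=(A(t)+\xi)\Phi$$

from $-\pi$ to $\pi$. Its value $\Phi(L,R)$ is the monodromy matrix of (2). By Gronwall's inequality, $\Phi$ depends continuously on $A$ in the uniform norm.

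**Definition 5. Accessible polynomials.** Let $y=\frac1m\mathrm{tr}\,\xi$, and let $\mathcal V$ be the span of the entries of $\xi-yI$. Let $\mathcal J$ be the smallest algebra of polynomials, without unit, that contains $\mathcal V$ and is closed under $a\mapsto ay-ya$.

**Remark 1.** The algebra $\mathcal J$ is closed under $*$. If $G,H$ are linearly independent, then $\mathcal V$ and $y$ span the linear forms in $\ell,r$. If $I,G,H$ are linearly independent, then $\mathcal V$ alone spans them, and $\mathcal J$ consists of all polynomials without constant term.

## IV. Prescribing the stability problem through the oscillator

### A. Switching between frames

In a moving frame $g(t)$ that solves the uncoupled variational equation, the coupling becomes $g^{-1}\xi g$. We first treat this frame as a free control. For a path $g$ in the group $GL^+$ of real $m\times m$ matrices with positive determinant, let $U[g]\in\mathcal B$ be the propagator of $\dot U=g^{-1}\xi g\,U$ along the path. We write $E_{ij}$ for the matrix units.

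**Lemma 1.** *Let $a\in\mathcal J$ and $Z=yI+(E_{11}-E_{22})a$. Then $\exp(\pi Z)$ is a limit in $\mathcal B$ of elements $U[g]$ with $g$ piecewise constant on $[0,\pi]$.*

*Proof.* Let $\mathcal S\subset\mathcal B\times\mathbb R$ be the closure of the set of all $(U[g],\tau)$ with $g$ piecewise constant on $[0,\tau]$. This is a semigroup in which the durations add. Define

$$\mathcal W=\{(Y,\tau):(\exp(tY),t\tau)\in\mathcal S\text{ for all }t\ge0\},\qquad \mathcal E=\{Y:(\pm Y,0)\in\mathcal W\}.$$

By the Lie–Trotter formula, $\mathcal W$ is a closed convex cone, so $\mathcal E$ is a closed linear space. Both are invariant under conjugation by $GL^+$ and by $\exp(Y)$ for $Y\in\mathcal E$. Differentiating the latter conjugation shows that $\mathcal E$ is a Lie algebra. Clearly $(\xi,1)\in\mathcal W$.

*Step 1: averaging.* Let $\Gamma$ be the group of signed permutation matrices of determinant one. Since $m\ge3$, only scalar matrices commute with $\Gamma$. Hence

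$$\sum_{g\in\Gamma}g^{-1}Cg=0\quad\text{for every traceless }C. \tag{3}$$

Averaging $(\xi,1)$ over $\Gamma$ gives $(yI,1)\in\mathcal W$.

*Step 2: linear terms.* Conjugation by $GL^+$ acts absolutely irreducibly on the traceless matrices. By Burnside's theorem, every linear map of that space is a real linear combination of conjugations. By (3), the negative of a conjugation is a sum of conjugations, so the coefficients can be taken nonnegative.

Given $u\in\mathcal V$, choose a linear functional $\varphi$ with $\varphi(\xi-yI)=u$. For $i\ne j$, apply the preceding observation to the map $C\mapsto\varphi(C)E_{ij}$. We obtain

$$(E_{ij}u+\tau yI,\ \tau)\in\mathcal W$$

for some $\tau\ge0$. Conjugation by a positive diagonal matrix multiplies $E_{ij}$ by any chosen $s>0$. Dividing by $s$ and letting $s\to\infty$ gives $(E_{ij}u,0)\in\mathcal W$. The same holds for $-u$, so $E_{ij}u\in\mathcal E$.

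*Step 3: products and commutators.* Let $\mathcal J'$ be the space of polynomials $b$ with $E_{ij}b\in\mathcal E$ for all $i\neq j$. It contains $\mathcal V$. It is closed under products, because

$$[E_{ik}b,\ E_{kj}b']=E_{ij}\,bb'\qquad(i,j,k\text{ distinct}).$$

For $b\in\mathcal J'$, conjugating $(yI,1)$ by $\exp(sE_{ij}b)=I+sE_{ij}b$ gives

$$\big(yI+sE_{ij}(by-yb),\ 1\big)\in\mathcal W\qquad(s\in\mathbb R).$$

Dividing by $|s|$ and letting $s\to\pm\infty$ shows that $by-yb\in\mathcal J'$. Therefore $\mathcal J\subset\mathcal J'$.

A rotation conjugates $E_{12}+E_{21}$ to $E_{11}-E_{22}$. Thus $(E_{11}-E_{22})a\in\mathcal E$ and $(Z,1)\in\mathcal W$. To obtain a duration of exactly $\pi$, approximate $(\exp(tZ),t)$ for $t$ slightly below $\pi$ and append a short piece with $g=I$. ∎

### B. From frames to a limit cycle

The frame of an autonomous oscillator is not free, since one of its columns is the velocity of a closed curve without self-intersections. We now show that this constraint costs nothing.

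**Theorem 1.** *Let $p\in y+\mathcal J$, $\Delta\ge1$ and $0<\delta<1/2$. There is an oscillator with*

$$\|\Phi-E_{11}\exp(2\pi p)\|_\Delta<\delta. \tag{4}$$

*If $G,H$ and $p$ are symmetric, we can also require that $\Phi^*=\Phi$, and that $x(t)$ and $A(t)$ are rational functions of $\cos t,\sin t$ with rational coefficients. If in addition all the data are rational, an algorithm finds such $x$ and $A$.*

*Proof.* Write $p=y+a$ and take $Z$ as in Lemma 1. This is a diagonal matrix of polynomials with first entry $p$. For $D=\mathrm{diag}(1,\eta,\dots,\eta)$ we have

$$D\exp(2\pi Z)D\to E_{11}\exp(2\pi p)\qquad(\eta\to0).$$

Fix $\eta>0$ so that the distance is below $\delta/2$. Each of the following approximations can be made as accurate as we wish.

*Step 1: a smooth frame.* Choose $g$ on $[0,\pi]$ by Lemma 1. In the general case, repeat it on $[-\pi,0]$. In the symmetric case, put $g(-t)=g(t)^{-T}$. The propagator of the first half is then the image under $*$ of that of the second half, and $Z^*=Z$. In both cases $U[g]$ is close to $\exp(2\pi Z)$.

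Since $GL^+$ is connected, we can alter $g$ on short intervals to obtain a smooth path $\Psi$ with two properties:

- it equals $D^{-1}$, $I$ and $D$ near $-\pi$, $0$ and $\pi$, respectively;
- its first column takes each of the values $\pm e_1,\dots,\pm e_m$.

In the symmetric case we do this on $[0,\pi]$ and keep $\Psi(-t)=\Psi(t)^{-T}$. We fix the inserted arcs once and traverse them faster and faster. They stay in a compact set, so $U[\Psi]\to U[g]$.

The matrix $A_0=\dot\Psi\Psi^{-1}$ extends to a smooth $2\pi$-periodic function. Substituting $\Psi(t)U(t)\Psi(-\pi)^{-1}$ shows that the monodromy of $A_0+\xi$ is $D\,U[\Psi]\,D$. The vector $v_0=\Psi e_1$ is a nowhere vanishing periodic solution of $\dot v=A_0v$. In the symmetric case,

$$A_0(-t)^T=A_0(t),\qquad v_0(t)\cdot v_0(-t)=1. \tag{5}$$

*Step 2: closing the curve.* Consider the integrals $\int_{-\pi}^{\pi}\chi v_0\,dt$ over smooth periodic functions $\chi>0$. They form a convex cone whose closure contains all the vectors $\pm e_j$. This cone is therefore $\mathbb R^m$, and some $\chi$ gives integral zero. Put

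$$x_1(t)=\int_0^t\chi v_0\,dt',\qquad A_1=A_0+(\dot\chi/\chi)I.$$

Then $x_1$ is a closed immersed curve and $\ddot x_1=A_1\dot x_1$. The added scalar has mean zero, so the monodromy is unchanged.

*Step 3: removing self-intersections.* For $m\ge3$, embeddings of the circle in $\mathbb R^m$ are open and dense in the $C^2$ topology [17]. Choose an embedded trigonometric polynomial curve $x$ with rational coefficients that is $C^2$-close to $x_1$. In the general case put

$$A=A_1+(\ddot x-A_1\dot x)\,\dot x^T/|\dot x|^2.$$

In the symmetric case use the matrix $A[x,W]$ of the Appendix, which has the required rational form and gives $\Phi^*=\Phi$. In both cases $\ddot x=A\dot x$, and $A$ is uniformly close to $A_1$. Hence (4) holds.

*Step 4: the vector field.* Each point of a thin tube around the curve is uniquely of the form $x(t)+n$ with $n$ small and $n\perp\dot x(t)$. Define

$$F(x(t)+n)=\dot x(t)+A(t)n,$$

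and extend $F$ to $\mathbb R^m$ with a cutoff. Then $x(t)$ is a solution. The matrix $DF(x(t))$ agrees with $A(t)$ on normal vectors by construction, and on $\dot x$ because $\ddot x=A\dot x$.

The uncoupled monodromy is the constant term of $\Phi$, which is within $\delta<1/2$ of $E_{11}$. It therefore has $m-1$ eigenvalues of modulus below $1/2$, and $F$ is an oscillator.

*Step 5: the algorithm.* Enumerate the rational data $(x,W)$ of the Appendix. Whether $x$ is embedded and $\dot x(t)\cdot\dot x(-t)>0$ is decidable by Tarski's theorem. For admissible data, the left side of (4) can be computed to any precision from the Dyson series, whose tails have factorial bounds. Run these computations in parallel until (4) is verified for one candidate. The preceding steps show that this happens. ∎

### C. Universality of the Lyapunov exponent

The spectral radius is continuous in each fixed dimension. Theorem 1 therefore has the following consequence.

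**Remark 2.** Given $p\in y+\mathcal J$ and finitely many pairs, there is an oscillator whose MLE at each pair is arbitrarily close to the largest real part of an eigenvalue of $p$ at that pair.

**Theorem 2.** *Let $I,G,H$ be linearly independent, and let $p$ be a symmetric polynomial without constant term. For all $\Delta\ge1$, $\varepsilon>0$ and $N_0$, there is an oscillator such that*

$$\big|\Lambda_F(L,R)-\lambda_{\max}(p(L,R))\big|<\varepsilon \tag{6}$$

*for every symmetric pair of size at most $N_0$ with $\|L\|,\|R\|\le\Delta$. If $G,H$ are also symmetric, one oscillator satisfies (6) for all sizes, and it can be computed when the data are rational.*

*Proof.* By Remark 1, Theorem 1 applies to $p$. The matrix $\Phi(L,R)$ is within $\delta$ of the symmetric matrix $E_{11}\otimes\exp(2\pi p(L,R))$. The latter has norm and spectral radius

$$\exp\big(2\pi\lambda_{\max}(p(L,R))\big)\ge\exp(-2\pi\|p\|_\Delta).$$

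The spectral radius is uniformly continuous on bounded sets of matrices of size at most $mN_0$, which gives the first claim. In the symmetric case $\Phi(L,R)$ is itself symmetric. Its spectral radius equals its norm, and so differs from the displayed value by less than $\delta$ in every dimension. ∎

The exact symmetry of $\Phi$ matters in this proof. In high dimension, a small nonsymmetric perturbation can move the spectrum of a symmetric matrix a long way [18].

**Remark 3.** The independence assumption is necessary. If $\beta G-\beta'\gamma H=\alpha I$ with $(\beta,\beta')\ne0$, then $\Lambda_F(t\beta,t\beta')=\alpha t$ on scalar pairs for every oscillator. Hence (6) fails for $p=(\beta\ell+\beta'r)^2$ and small $\varepsilon$.

## V. Dimensionality reduction: optimality of SBD

### A. The size of the blocks

Call a pair *degenerate* if it has size one and $\mathcal J$ vanishes on it. At such a pair $\xi=yI$, so $\Lambda_F=\mathrm{Re}\,y$ for every oscillator.

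**Lemma 2.** *Let $G,H$ be linearly independent.*

*(a) At a nondegenerate irreducible complex pair of size $k$, the values of $\mathcal J$ span $M_k(\mathbb C)$.*

*(b) For any finite family of such pairs, some $\iota\in\mathcal J$ equals the identity at every member.*

*Proof.* (a) Let $Y$ be the value of $y$. Let $\mathcal A$ be the complex algebra spanned by $I$ and the values of $\mathcal J$. By Remark 1, $\mathcal A$ and $Y$ generate both matrices of the pair.

The derivation $[Y,\cdot]$ preserves $\mathcal A$. Its exponentials are automorphisms, so it also preserves the radical $\mathcal N$ of $\mathcal A$. The subspace $\mathcal N\mathbb C^k$ is then invariant under $\mathcal A$ and $Y$. It is proper because $\mathcal N$ is nilpotent. By irreducibility $\mathcal N=0$, and $\mathcal A$ is semisimple.

Derivations of a semisimple complex algebra are inner. Hence $Y-Y'$ commutes with $\mathcal A$ for some $Y'\in\mathcal A$. It then commutes with $Y=(Y-Y')+Y'$ as well, and is scalar by Schur's lemma. So $Y\in\mathcal A$, and $\mathcal A=M_k(\mathbb C)$ by Burnside's theorem.

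The values of $\mathcal J$ span an ideal of codimension at most one in this simple algebra. That ideal is the whole algebra unless the pair is degenerate.

(b) Add the complex conjugate of each member, and evaluate the complex span of $\mathcal J$ on the direct sum of all the pairs. By (a), the resulting algebra maps onto each matrix factor. Its radical maps to nilpotent ideals of the factors, so it is zero. The algebra is therefore semisimple and has a unit, which maps to $I$ in every factor.

Write this unit as the value of a complex combination of elements of $\mathcal J$. Since the family is closed under conjugation, the real part of that combination has the same values. ∎

**Theorem 3.** *Let $(L,R)$ be a symmetric pair, and let $k$ be the size of the largest block of its finest complex SBD.*

*(a) If $G,H$ are linearly dependent, then $(L,R)$ has a reduction of order one.*

*(b) If $G,H$ are linearly independent and $(L,R)$ is stable for at least one oscillator, then the smallest order of a reduction is exactly $k$.*

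*Proof.* (a) Here $\xi=Ku$ for one matrix $K$ and one real linear form $u$. Diagonalize the symmetric matrix $u(L,R)$. For each of its eigenvalues, take a scalar pair at which $u$ has that value. This is the usual MSF argument.

(b) The SBD gives a reduction of order $k$. Suppose that $k\geq2$ and that $\mathcal F$ is a reduction of order less than $k$. Bring each member to block triangular form and replace it by its irreducible diagonal blocks. This does not change the stability of the family, so we may assume that all members are irreducible.

Some oscillator makes $(L,R)$ stable, and hence makes all of $\mathcal F$ stable. Thus $\mathrm{Re}\,y<0$ at the degenerate members. Take $\iota$ from Lemma 2(b) for the other members. For large $s$, the polynomial $y-s\iota$ has all its eigenvalues in the open left half-plane at every member of $\mathcal F$. Fix such an $s$.

By the Amitsur–Levitzki theorem [19], the multilinear polynomial

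$$\sum_{\sigma\in S_{2k-2}}\mathrm{sgn}(\sigma)\,X_{\sigma(1)}\cdots X_{\sigma(2k-2)}$$

vanishes on matrices of size less than $k$, but not identically on $M_k(\mathbb C)$. By Lemma 2(a) and multilinearity, we can substitute elements of $\mathcal J$ for the $X_i$ so that the result $b\in\mathcal J$ is nonzero at a largest block of $(L,R)$. It vanishes at every member of $\mathcal F$. Put

$$p=y-s\iota+s'\,b^*b\ \in\ y+\mathcal J.$$

On $\mathcal F$, the value of $p$ does not depend on $s'$. At $(L,R)$, the trace of $b^*b$ is positive. For large $s'$, the matrix $p(L,R)$ has positive trace, and hence an eigenvalue with positive real part.

Remark 2 now gives an oscillator for which all of $\mathcal F$ is stable and $\Lambda_F(L,R)>0$. This contradicts Definition 4. ∎

The hypothesis in (b) excludes only those pairs that are never stable. If $I,G,H$ are linearly independent, it holds for every connected pinned network: apply Theorem 2 to $p=\ell-r$, noting that $L-R$ is negative definite.

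As an example, take a path of $N\ge2$ nodes pinned at one end. Here $R=e_1e_1^T$ and $e_1$ is a cyclic vector of $L$. The matrices $L^iRL^j$ span all $N\times N$ matrices, so $k=N$. For any linearly independent $G,H$, Remark 2 applied to $y-s\iota$ shows that this network is stable for some oscillator. It therefore has no reduction of order below $N$. In particular, *an MSF valid for all networks and oscillators exists if and only if $G$ and $H$ are linearly dependent.*

**Remark 4.** Theorem 3 does not require $R$ to be diagonal. It applies equally to the transverse equations for complete synchronization of an undirected network with two layers, which is one of the problems discussed in [9,10].

### B. The independence of the blocks

**Corollary 1.** *Let $I,G,H$ be linearly independent. Let $B_1,\dots,B_n$ be pairwise inequivalent symmetric pairs, irreducible over $\mathbb R$, none of them the scalar pair $(0,0)$. For any real $\mu_1,\dots,\mu_n$ and any $\varepsilon>0$, there is an oscillator with $|\Lambda_F(B_j)-\mu_j|<\varepsilon$ for all $j$.*

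*Proof.* Put $B_0=(0,0)$ and $\mu_0=0$. By Schur's lemma, every matrix commuting with $\bigoplus_jB_j$ is block diagonal. By the double commutant theorem, $\bigoplus_j\mu_jI$ is the value of a polynomial $p$ at this direct sum. Its constant term is $\mu_0=0$. Apply Theorem 2 to $(p+p^*)/2$. ∎

A connected pinned network has no block $(0,0)$. For these couplings, two such networks are therefore stable for the same oscillators if and only if they have the same irreducible blocks, ignoring multiplicities.

As an illustration, the five-node example of [3] has four inequivalent blocks, one of size two and three of size one. It is simulated there with $G=\mathrm{diag}(1,0,0)$ and $H=\mathrm{diag}(0,1,0)$. With these same couplings, each of the sixteen sign patterns of the four MLEs occurs for some oscillator.

## VI. Pinned node selection

A *perfect matching cut* divides the nodes into two classes so that every node has exactly one neighbor in the other class. Deciding whether one exists is NP-complete for connected cubic graphs [20, Theorem 1].

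**Corollary 2.** *Let $G,H$ be symmetric, with $I,G,H$ linearly independent. There is one oscillator for which a connected pinned network of maximum degree at most three is stable if and only if its pinned and unpinned nodes form a perfect matching cut. For this oscillator, deciding whether such a graph has any stabilizing set of pinned nodes is NP-complete.*

*Proof.* Let $\kappa=(r\ell-\ell r)^*(r\ell-\ell r)$ and $K=\kappa(L,R)$. The matrix $RL-LR$ has entries $\pm1$ on the edges between the two classes, and zero elsewhere. Hence $\|K\|\le9$, and $K_{ii}$ counts the neighbors of $i$ in the other class. It follows that $K=I$ exactly for a perfect matching cut. Put

$$p=10\,(\kappa-1)(\ell^2+r^2)(\kappa-1)-\kappa.$$

If $K=I$, then $p(L,R)=-I$. Otherwise, since $\ker L\cap\ker R=\{0\}$, one of the integer matrices $L(K-I)$ and $R(K-I)$ is nonzero. It has norm at least one, so $\lambda_{\max}(p(L,R))\ge10-9=1$. Apply Theorem 2 with $\Delta=6$ and $\varepsilon=1/2$. ∎

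## VII. Application to network design

We now ask whether a given oscillator can be pinned on any network at all. For $H=G$ and a tunable gain, one node suffices. Indeed, if a connected pinned network is stable, so is a single node whose gain is minus an eigenvalue of $L-\gamma R$. With different couplings the situation changes completely.

**Definition 6. Game.** A game has finitely many questions $Q$, each with its own finite set $S_Q$ of bits. It also has a probability distribution on pairs $(Q,Q')$, and a rule that accepts or rejects each pair of answers $\alpha\in\{\pm1\}^{S_Q}$, $\beta\in\{\pm1\}^{S_{Q'}}$.

A *strategy* assigns to each bit $s$ a Hermitian involution $U_s$ on a common nonzero finite-dimensional space. The involutions belonging to one question must commute. Put $P^Q_\alpha=\prod_{s\in S_Q}(I+\alpha_sU_s)/2$. The strategy answers $(\alpha,\beta)$ with probability equal to the normalized trace of $P^Q_\alpha P^{Q'}_\beta$.

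We use the following part of [16, Theorem 1.1].

**Theorem (Bowen, Chapman and Vidick).** *An algorithm assigns a game to each Turing machine, with the following properties. If the machine halts, some strategy consisting of signed permutation matrices is accepted with probability one. If it does not halt, every strategy is accepted with probability at most $1/2$.*

We first store permutations in a network. A *partial permutation matrix* is a 0–1 matrix with at most one nonzero entry in each row and column. Define polynomials by $w_{-1}=0$ and

$$w_0=r\ell r+2r,\qquad w_{j+1}=(1-r)(1-w_jw_j^*-w_{j-1}w_{j-1}^*)\,\ell\,w_j,$$

$$\sigma_i=w_{2i}^*\,\ell r\ell\,w_{2i-1},\qquad \nu_i=r\ell\,w_{2i}.$$

**Lemma 3.** *Let $S_1,\dots,S_n$ be partial permutation matrices on a nonempty finite set $\Omega$. There is a pinned network of maximum degree at most three, containing $\Omega$ among its nodes, at which $w_0$ is the coordinate projection onto $\Omega$, each $\sigma_i$ is $S_i$ extended by zero, and*

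$$r=w_0+\sum_{i=1}^n\nu_iw_0\nu_i^*,\qquad 1-r=\sum_{j=1}^{2n}w_jw_j^*. \tag{7}$$

*The network is connected if the nonzero entries of the $S_i$ connect $\Omega$.*

*Proof.* Make each $\omega\in\Omega$ a pinned node, and attach to it a path of unpinned nodes $(\omega,1),\dots,(\omega,2n)$. For each nonzero entry $(S_i)_{\omega'\omega}$, add a pinned node adjacent to $(\omega,2i-1)$ and $(\omega',2i)$. The claims about degrees and connectivity are immediate.

No two pinned nodes are adjacent. They have degree one on $\Omega$ and degree two elsewhere, so $w_0$ projects onto $\Omega$. By induction, for $1\le j\le 2n$ the matrix $w_j$ sends the basis vector of $\omega$ to that of $(\omega,j)$ and kills all other basis vectors. In the inductive step, $L$ spreads the vector to the neighboring nodes, and the two factors on its left remove everything except the next node of the path.

The $(\omega',\omega)$ entry of $\sigma_i$ counts the pinned common neighbors of $(\omega',2i)$ and $(\omega,2i-1)$, so it equals $(S_i)_{\omega'\omega}$. Finally, $\nu_iw_0\nu_i^*$ projects onto the pinned nodes added for $S_i$. This gives (7). ∎

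**Theorem 4.** *Let $G,H$ be rational and symmetric, with $I,G,H$ linearly independent. Let $\gamma$ be rational and let $\Delta\ge6$ be an integer. An algorithm assigns to each Turing machine an oscillator, presented by $x(t)$ and $A(t)$ as in Theorem 1, with the following properties.*

*(a) If the machine halts, then $\Lambda_F<-1/2$ for some connected pinned network of maximum degree at most three.*

*(b) If it does not halt, then $\Lambda_F(L,R)>1/2$ for every symmetric pair, of any size, with $\|L\|\le\Delta$ and $1/\Delta\le\|R\|\le\Delta$.*

*Proof.* Take the game of the machine. Reserve one index $i$ for each bit $s$, and two further indices called $J$ and $P$. Let $n$ be the total number of indices. Define

$$f=\tfrac14(2w_0-\sigma_J-\sigma_J^*),\qquad u_s=\tfrac12 f(\sigma_s+\sigma_s^*)f,$$

$$\theta^Q_\alpha=f\prod_{s\in S_Q}\tfrac12(f+\alpha_su_s),\qquad d=2\,(\sigma_Pf\sigma_P^*+\sigma_J\sigma_Pf\sigma_P^*\sigma_J^*),$$

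with the product taken in a fixed order. Let $q_1,q_2,\dots$ be the finite list consisting of:

1. $f^2-f$, and $u_s^2-f$ for every bit $s$;
2. $u_su_{s'}-u_{s'}u_s$ for bits of the same question;
3. $\theta^Q_\alpha\theta^{Q'}_\beta$ for rejected answers to question pairs of positive probability;
4. $r-d-\sum_i\nu_id\nu_i^*$.

For an integer $C$ to be chosen below, put

$$p=C\sum_jq_j^*q_j+z,\qquad z=-r-\sum_{j=1}^{2n}w_jw_j^*.$$

This polynomial is symmetric and has no constant term.

*The machine halts.* Take a signed permutation strategy that is always accepted. The products $P^Q_\alpha P^{Q'}_\beta$ corresponding to item 3 have trace zero, and therefore vanish.

Let $\Omega$ be one orbit of the signed basis vectors $\pm e_i$ under the group generated by $-I$ and the $U_s$. Let $S_s$ and $S_J$ be the permutation matrices of $U_s$ and $-I$ on $\Omega$. Let $S_P$ be the diagonal projection onto the elements of $\Omega$ with positive sign. Lemma 3 gives a connected network for these matrices.

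At this network, $f$ projects onto the odd functions on $\Omega$. On that space, $u_s$ is equivalent to $U_s$ restricted to the span of the orbit. The polynomials in items 1–3 therefore vanish. Since $S_PS_JS_P=0$, we have

$$d=S_P+S_JS_PS_J=w_0.$$

By (7), item 4 vanishes as well, and $z=-I$. Hence $p(L,R)=-I$ for every $C$.

*The machine does not halt.* Take a pair as in (b), and suppose that every $q_j(L,R)$ has norm below a small number $\epsilon$. All constants in the following $O(\epsilon)$ bounds are computable from the game and $\Delta$. They do not depend on the size of the pair.

The symmetric matrix $f$ is within $O(\epsilon)$ of an orthogonal projection $\tilde f$. If $\tilde f=0$, then $d=O(\epsilon)$, and item 4 gives $\|R\|=O(\epsilon)$. This is excluded for small $\epsilon$, so $\tilde f\ne0$.

Each $u_s$ has a factor $f$ on both sides, so it is within $O(\epsilon)$ of its compression to the range of $\tilde f$. These compressions are symmetric. Up to $O(\epsilon)$, they square to the identity and commute within each question.

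We round them one at a time within each question. Suppose that the earlier ones have been replaced by commuting symmetric involutions. Average the next matrix over conjugation by the finite group that these involutions generate, and then take the sign of the average. Each operation changes the matrix by $O(\epsilon)$. The result is a symmetric involution that commutes with the earlier ones.

We obtain a strategy on the range of $\tilde f$. By item 3 it is rejected with probability $O(\epsilon)$. This contradicts the cited theorem once $\epsilon$ is at most some computable rational $\epsilon_0>0$.

Thus some $q_j(L,R)$ has norm at least $\epsilon_0$. Choose $C$ with $C\epsilon_0^2\ge1+\|z\|_\Delta$. Then $\lambda_{\max}(p(L,R))\ge1$ for every pair in (b).

The choice of $C$ is computed from the game without knowing whether the machine halts. Theorem 2 with $\varepsilon=1/2$ now supplies the oscillator. ∎

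For the couplings of Theorem 4, it follows that no algorithm decides whether an oscillator has a stable pinned network of maximum degree at most three. By (b), the problem remains undecidable if link weights and node gains may be tuned within the stated bounds.

Nor is there a computable bound on the size of the smallest such stable network. Given a bound, one could evaluate the MLE to within $1/4$ on the finitely many candidates and decide halting.

## VIII. Conclusion

For linear couplings and nodes of dimension at least three, we have determined how far the pinning stability problem can be reduced independently of the oscillator. Proportional couplings admit an MSF. For all other couplings, on any network that some oscillator makes stable, no finite family of master equations has smaller order than the finest complex SBD. When $I,G,H$ are linearly independent, the MLEs of inequivalent nonzero blocks can even be assigned independently, up to an arbitrarily small error.

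Our oscillators are constructed for the purpose, so these results do not rule out simpler criteria for a particular system such as the Rössler oscillator. Two cases remain open. We have not treated planar nodes, for which the proof of Lemma 1 does not apply. We also do not know whether the approximation in Theorem 2 can be made uniform in the network size for general nonsymmetric couplings.

## Appendix: The symmetric Jacobian

For a periodic function $M$ write $\bar M(t)=M(-t)$, and for a matrix function write $M^\#=\bar M^T$. The operation $\#$ reverses products. Let $x$ be a closed curve with velocity $v=\dot x$ such that $h=v\cdot\bar v>0$. Let $W$ be a periodic matrix function with $W^\#=W$. Put

$$c=\dot v-\frac{\dot h}{2h}\,v,\qquad \Pi=\frac{v\bar v^T}{h},$$

$$A[x,W]=\frac{\dot h}{2h}I+\frac{c\bar v^T+v\bar c^T-(\bar v\cdot c)\,\Pi}{h}+(I-\Pi)W(I-\Pi). \tag{A.1}$$

We verify the three properties used in Theorem 1.

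*The velocity is a solution.* The function $h$ is even, and $\dot h=\dot v(t)\cdot v(-t)-v(t)\cdot\dot v(-t)$. This gives $\bar v\cdot c=v\cdot\bar c$. Since $\Pi v=v$, substitution in (A.1) yields $A[x,W]\,v=\dot v$.

*The monodromy is symmetric.* The first term of (A.1) is a scalar of mean zero, so it does not affect $\Phi$. The sum $\hat A$ of the other two terms satisfies $\hat A^\#=\hat A$, because $\Pi^\#=\Pi$ and $\bar v\cdot c$ is even. For symmetric $G,H$ we therefore have

$$\hat A(-t)+\xi=(\hat A(t)+\xi)^*.$$

If $V$ is the propagator of $\hat A+\xi$ from $0$ to $\pi$, then the propagator from $-\pi$ to $0$ is $V^*$. Hence $\Phi=VV^*$.

*The matrix $A_1$ can be approximated.* For $x=x_1$, Eq. (5) gives $h=\chi\bar\chi>0$. The matrix $W_1=A_1-(\dot h/2h)I$ is $A_0$ plus an even scalar function, so $W_1^\#=W_1$. Moreover $W_1v=c$, and applying $\#$ gives $\bar v^TW_1=\bar c^T$. Expanding the last term of (A.1) then shows that $A[x_1,W_1]=A_1$.

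Formula (A.1) is continuous in $x\in C^2$ and $W\in C^0$. Approximate $W_1$ by a trigonometric polynomial $W$ with rational coefficients, taking the cosine coefficients symmetric and the sine coefficients antisymmetric. For the curve $x$ of Step 3, the matrix $A[x,W]$ is then close to $A_1$. Its entries are rational functions of $\cos t,\sin t$ with rational coefficients.
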